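# Signomial Programming with One Negative Term Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signomial with positive coefficients can be minimized over the positive orthant by convex programming. We show that a single negative term makes the problem NP-hard, even with no further constraints and with bounded integer coefficients and exponents. Likewise, nonnegativity of a polynomial on the orthant is a convex problem when one coefficient is negative, and it is coNP-hard when two are.

Both results come from an exact simulation. Given an arithmetic circuit for a polynomial $g$ in $k$ variables, we construct a polynomial with only $k+1$ negative coefficients whose negative set in the orthant is homeomorphic to $\{g<0\}$ times a Euclidean space. The number of terms is linear in the size of the circuit. In particular, two negative coefficients allow exponentially many negative components. For $n>k\ge1$ we determine all homeomorphism types of negative sets of $n$-variate polynomials with at most $k+1$ negative coefficients. Finally, the relative entropy description of nonnegativity for one negative coefficient has in general no counterpart, of any size, for two.

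**Key words.** Global optimization, signomial programming, geometric programming, Descartes' rule of signs, NP-hard.

## 1. Introduction

A basic question in global optimization is how little nonconvexity is enough to make a problem hard. Pardalos and Vavasis [17] answered it for quadratic programming: one negative eigenvalue suffices. In this paper we answer it for signomial programming, and we describe what a given number of negative terms can express.

The unconstrained signomial program is

$$\min\ f(\mathbf x)=\sum_{a\in A}c_a\mathbf x^a\qquad\text{s.t. }\mathbf x\in\mathbb R^n_{>0},\tag{1}$$

where $A\subset\mathbb R^n$ is finite and $\mathbf x^a=x_1^{a_1}\cdots x_n^{a_n}$. All our exponents will be integers, possibly negative. We write

$$\operatorname{Neg}(f)=\{\mathbf x\in\mathbb R^n_{>0}:f(\mathbf x)<0\}.$$

If every $c_a$ is positive, $f$ is a *posynomial*. It is then convex in $\log\mathbf x$, and (1) is a geometric program [7], solvable to accuracy $\epsilon$ with work polynomial in the input size and $\log(1/\epsilon)$; see [5]. In the next simplest case exactly one $c_a$ is negative. We use the name SP1NT for the problem of deciding whether such a function takes a value below a given number $\lambda$.

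There is reason to hope that few negative terms are easy. A signomial with one negative term can be tested for nonnegativity by dividing by that term and solving a geometric program. This fact underlies the relative entropy certificates of Chandrasekaran and Shah [6] and the circuit certificates of Iliman and de Wolff [13]. Such certificates remain exact for several negative terms in special positions [10], [14]. The known hard instances, such as those of [15] and [18], have unboundedly many negative terms. To our knowledge no hardness result was known for a fixed number.

Descartes' rule of signs points in the same direction: a univariate polynomial with $k$ negative coefficients is negative on at most $k$ intervals of the positive axis. Feliu and Telek [11] asked for bounds of this kind in several variables. They showed that $\operatorname{Neg}(f)$ is logarithmically convex if one coefficient is negative, and they gave conditions that force at most one or two components; see also [23].

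We prove that SP1NT is NP-hard, with bounded integer data, and already at accuracy $4^{-n}$ (Theorem 2). Note that $f-\lambda$ has two negative terms when $\lambda>0$. The construction is exact, and it gives a general simulation theorem. A polynomial with $k+1$ negative coefficients can reproduce, with linear overhead, the negative set of any $k$-variate polynomial given by an arithmetic circuit, even one of exponential degree (Theorem 3). For two negative coefficients it follows that nonnegativity is coNP-hard, that there can be exponentially many negative components, and that counting them is #P-hard.

Two further results need no complexity assumption. For $n>k\ge1$, the negative sets of $n$-variate polynomials with at most $k+1$ negative coefficients are, up to homeomorphism, exactly the sets $U\times\mathbb R^{n-k}$ with $U\subseteq\mathbb R^k$ open and semialgebraic (Theorem 4). For suitable supports, the cone of nonnegative polynomials has no relative entropy or second-order cone description when two coefficients may be negative, and no semidefinite description when three may (Theorem 5).

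Several ideas are borrowed. As in [17], one real variable carries all the bits of a candidate clique. The use of Chebyshev polynomials for this purpose in univariate circuits is due to Perrucci and Sabia [19], following Plaisted [20]; see also [4]. Computing with the biases of random bits goes back to von Neumann [16], and Hrubeš [12] used a related encoding to remove subtraction from arithmetic circuits. The new step is to put the whole circuit into a single signomial without constraints, so that the negative terms of each gate are cancelled by positive terms of earlier gates.

## 2. Main Construction

In this section we attach a signomial to a circuit of a special kind. The circuits themselves are chosen in the next two sections.

A *gate* is a function $T(\beta,\beta')$ that is affine in each argument, takes values in $\{0,\pm\frac12,\pm1\}$ at the four points $(\pm1,\pm1)$, and is not the constant $1$ or $-1$. We have

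$$T(\beta,\beta')=\sum_{e,e'\in\{\pm1\}}T(e,e')\,\frac{1+e\beta}{2}\,\frac{1+e'\beta'}{2},\tag{2}$$

so $T$ maps $(-1,1)^2$ into $(-1,1)$.

A *bias circuit* in $k\ge0$ variables is a sequence $\beta_0,\dots,\beta_N$ of functions of $\mathbf t\in(-1,1)^k$, called nodes. The *input nodes* are $\beta_0=0$ and $\beta_j=t_j$ for $1\le j\le k$. Every later node has the form $\beta_i=T_i(\beta_j,\beta_{j'})$ with a gate $T_i$ and $j,j'<i$. The output is $\beta_N$.

The gate $(\beta+\beta')/2$ copies a node if that node is supplied as both arguments. After each node we insert a nonempty chain of copies, one for each of its uses. This multiplies the size by at most a constant. We may therefore assume that:

- each input node occurs exactly twice as an argument, namely in one copy gate;
- every other node occurs at most three times;
- the output is not an input node and does not occur as an argument.

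All variables of the signomial are positive. The first are $\mathbf x=(x_0,\dots,x_k)$. They determine the point $\mathbf t(\mathbf x)$ with coordinates

$$t_j=\frac{x_j-x_{j-1}}{x_j+x_{j-1}}.\tag{3}$$

Node $i$ is represented by a pair $(p_i,q_i)$. We put $m_i=p_i+q_i$, and the intention is that $\beta_i=(p_i-q_i)/m_i$. For the input nodes, $(p_0,q_0)$ stands for $(x_0,x_0)$, and $(p_j,q_j)$ stands for $(x_j,x_{j-1})$. For each $i>k$ there are three new variables $u_i,p_i,q_i$. There is one last variable $w$. Let $\mathbf z$ denote all the variables other than $\mathbf x$.

Fix $\theta=1/8$, and write $r_{i,1}=p_i$ and $r_{i,-1}=q_i$. For a node $\beta_i=T_i(\beta_j,\beta_{j'})$ define the nonzero posynomials

$$\begin{aligned}
S_i&=\theta(m_j+m_{j'}),\\
P_i&=\frac{\theta^2}{u_i}\sum_{e,e'}\frac{1+T_i(e,e')}{2}\,r_{j,e}\,r_{j',e'},\\
Q_i&=\frac{\theta^2}{u_i}\sum_{e,e'}\frac{1-T_i(e,e')}{2}\,r_{j,e}\,r_{j',e'}.
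\end{aligned}\tag{4}$$

The penalty for this node is

$$E_i=\frac{(u_i-S_i)^2}{u_i}+\frac{(p_i-P_i)^2}{p_i}+\frac{(q_i-Q_i)^2}{q_i}.\tag{5}$$

The output contributes two further expressions:

$$E=\frac{(w-\theta m_N)^2(2w+\theta m_N)}{w^2},\qquad R=\frac{\theta^3(p_N-q_N)^3}{w^2}.\tag{6}$$

Finally, put

$$f_0=E+\sum_{i>k}E_i,\qquad f=f_0+R.\tag{7}$$

The first lemma describes the coefficients of $f$, and the second describes the zeros of $f_0$. Theorem 1 then shows that $f$ detects the sign of the output exactly.

**LEMMA 1.** *Each of $f_0$ and $f$ has exactly $k+1$ negative terms, namely the terms of $-\frac12(m_0+\dots+m_k)$, a linear form in $\mathbf x$. The signomial $f$ is homogeneous of degree one and has $O(N)$ terms. Each term contains at most six variables, with exponents in $\{-2,\dots,4\}$. The coefficients of $2^{16}f$ are integers of absolute value at most $2^{17}$.*

*Proof.* By (4), $P_i+Q_i=\theta^2m_jm_{j'}/u_i$. When (5) is expanded, $-2P_i-2Q_i$ therefore cancels the cross term of $S_i^2/u_i$. This leaves

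$$E_i=u_i+\frac{\theta^2(m_j^2+m_{j'}^2)}{u_i}+\frac{P_i^2}{p_i}+\frac{Q_i^2}{q_i}+m_i-2\theta(m_j+m_{j'}).$$

Also,

$$E=2w-3\theta m_N+\frac{\theta^3m_N^3}{w^2},\qquad
E+R=2w-3\theta m_N+\frac{\theta^3(2p_N^3+6p_Nq_N^2)}{w^2}.$$

Now collect the multiples of each $m_i$. For $k<i<N$ the total coefficient is at least $1-6\theta>0$. For $i=N$ it is $1-3\theta>0$. For an input node it is $-4\theta=-\frac12$. All other terms are positive, and each positive term involves a variable of $\mathbf z$. This proves the first statement.

The other statements can be read from these formulas. The coefficients of $P_i$ and $Q_i$ are multiples of $2^{-8}$, and no coefficient of $f$ exceeds $2$ in absolute value. □

**LEMMA 2.** *We have $f_0\ge0$. For every $\mathbf x$ there is exactly one $\mathbf z^*$ with $f_0(\mathbf x,\mathbf z^*)=0$. At this point $(p_i-q_i)/m_i=\beta_i(\mathbf t(\mathbf x))$ for all $i$, and*

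$$f(\mathbf x,\mathbf z^*)=\theta m_N\,\beta_N(\mathbf t(\mathbf x))^3,\qquad m_N\ge16^{-N}\min_{j\le k}m_j.\tag{8}$$

*Proof.* By (5) and (6), $f_0$ is nonnegative. It vanishes exactly when $u_i=S_i$, $p_i=P_i$ and $q_i=Q_i$ for all $i>k$, and $w=\theta m_N$. These equations assign positive values to the variables one after another.

The formula for $\beta_i$ holds at the input nodes by (3). If it holds for $j$, then $r_{j,e}/m_j=(1+e\beta_j)/2$. Hence (2) and (4) give

$$\frac{P_i-Q_i}{P_i+Q_i}=T_i(\beta_j,\beta_{j'}),$$

and the formula follows by induction. Substituting $w=\theta m_N$ into $R$ gives the value of $f$. The bound on $m_N$ follows from

$$m_i=\frac{\theta m_jm_{j'}}{m_j+m_{j'}}\ge\frac1{16}\min(m_j,m_{j'}).\qquad\square$$

The output of a bias circuit can be doubly exponentially small. One might therefore expect that a small violation of the gate equations could change its sign at a profit. Convexity rules this out.

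**THEOREM 1.** *For every $\mathbf x>0$, there exists $\mathbf z>0$ with $f(\mathbf x,\mathbf z)<0$ if and only if $\beta_N(\mathbf t(\mathbf x))<0$.*

*Proof.* If the output is negative, take $\mathbf z=\mathbf z^*$ and use (8).

Suppose the output is nonnegative. Fix $\mathbf x$ and use $\log\mathbf z$ as coordinates. By Lemma 1, each of $f_0$ and $f$ is a posynomial in $\mathbf z$ minus a constant, so both are convex. Consider

$$F=f_0+\min(R,0)=f_0+\frac{\theta^3\min(p_N-q_N,0)^3}{w^2}.$$

This function is continuously differentiable. It equals $f_0$ on the half-space $\log p_N\ge\log q_N$, and it equals $f$ on the opposite half-space. Along any line its derivative is thus continuous, and nondecreasing on each of at most two intervals that cover the line. Hence $F$ is convex.

At $\mathbf z^*$ we have $p_N\ge q_N$, so $\min(R,0)$ vanishes there together with its gradient. So does $f_0$, because $\mathbf z^*$ is a zero of this nonnegative function. Thus $\mathbf z^*$ is a stationary point of the convex function $F$, with value zero. It follows that $f\ge F\ge0$ for all $\mathbf z$. □

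## 3. Transforming CLIQUE to SP1NT

Let $G$ be a graph on the vertices $1,\dots,\ell$, and let $1\le\kappa<\ell$. We build a bias circuit in one variable $t$ whose output is somewhere negative if and only if $G$ has a clique of size $\kappa$. Superscripts on $\sigma$ and $\psi$ below denote iteration.

The first ingredient is the amplifier

$$\sigma(\beta)=\tfrac12(3\beta-\beta^3).$$

It is odd and increasing on $[-1,1]$, and it fixes $\pm1$. To compute it, use the gates

$$\beta\wedge\beta'=\tfrac12(\beta+\beta'+\beta\beta'-1),\qquad \beta\vee\beta'=\tfrac12(\beta+\beta'-\beta\beta'+1).$$

If $\alpha=\beta\wedge\beta$ and $\omega=\beta\vee\beta$, then $\sigma(\beta)$ is the average of $\alpha\vee\alpha$ and $\omega\wedge\omega$. We also have

$$1-\sigma(\beta)=\tfrac12(1-\beta)^2(2+\beta)\le0.945\,(1-\beta)\qquad(0.1\le\beta\le1).\tag{9}$$

The second ingredient is the folding map

$$\psi(t)=\sigma^5\!\left(\frac{3t^2-1}{4}\right).$$

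It takes a constant number of gates, since $(3\beta\beta'-1)/4$ is a gate. It is even, and increasing on $[0,1]$. The first five iterates of $0.24$ under $\sigma$ exceed $0.35$, $0.5$, $0.68$, $0.86$ and $0.9$ respectively. Hence $\psi(0.1)<-0.9$ and $\psi(0.9)>0.9$.

Let $J_0=[-0.9,-0.1]$ and $J_1=[0.1,0.9]$. The image of each of these intervals under $\psi$ contains both of them. Taking preimages, we find for every $\mathbf e\in\{0,1\}^\ell$ a number $t$ such that

$$\psi^{i-1}(t)\in J_{e_i}\qquad(i=1,\dots,\ell).\tag{10}$$

By (9) we can choose $r=O(\log\ell)$ with $1-\sigma^r(0.1)\le1/(6\ell^2)$. Put

$$\gamma_i=\sigma^r(\psi^{i-1}(t)),\qquad b_i=\tfrac12(1+\gamma_i).$$

Then $\mathbf b\in[0,1]^\ell$ for every $t$, and (10) implies $\|\mathbf b-\mathbf e\|_\infty\le1/(12\ell^2)$.

The graph enters through

$$\phi(\mathbf b)=\Big(\sum_ib_i-\kappa\Big)^2+\sum_ib_i(1-b_i)+\sum_{i<j,\ ij\notin G}b_ib_j.\tag{11}$$

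The squares $b_i^2$ cancel, so $\phi$ is affine in each variable and attains its minimum over $[0,1]^\ell$ at a vertex. It is zero at the incidence vectors of the $\kappa$-cliques, and at least one at all other vertices. Its partial derivatives are bounded in absolute value by $3\ell$ on the cube. A displacement of at most $1/(12\ell^2)$ in each coordinate therefore changes $\phi$ by at most $1/4$.

As a polynomial in the $\gamma_i$, the function $2\phi-1$ is a sum of $O(\ell^2)$ summands of the forms $\pm\frac12$, $\pm\frac12\gamma_i$ and $\pm\frac12\gamma_i\gamma_j$. Each summand is one gate. Pad the list with zeros until its length $M$ is a power of two, and average the summands in a binary tree. We obtain a bias circuit with $M\le N=O(\ell^2)$ and output

$$\beta_N=\frac{2\phi(\mathbf b)-1}{M}.$$

**THEOREM 2.** *SP1NT is NP-hard. This holds even for objectives that are bounded below and have integer coefficients of absolute value at most $2^{17}$, exponents in $\{-2,\dots,4\}$, and at most six variables in each term. For such objectives in $n$ variables, it is NP-hard to distinguish an infimum of at least $\lambda=3\cdot2^{15}$ from an infimum of at most $\lambda-4^{-n}$.*

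*Proof.* Apply Section 2 to the circuit above. The negative terms of $f$ are $-\frac32x_0$ and $-\frac12x_1$. Set $x_0=1$ and take $2^{16}f+\lambda$ as the objective. The constant term cancels, so only one negative term is left. The restrictions on the data follow from Lemma 1, and there are $n=3N-1$ variables.

If $G$ has no $\kappa$-clique, then $\phi\ge1$ on the cube, and $\beta_N>0$ for every $t$. By Theorem 1 the objective is at least $\lambda$ everywhere.

If $G$ has a $\kappa$-clique, choose $t$ by (10) for its incidence vector, and put $x_1=(1+t)/(1-t)$. Then $\phi\le1/4$, so $\beta_N\le-1/(2N)$. Since $m_0,m_1\ge1$, formula (8) gives

$$2^{16}f(\mathbf x,\mathbf z^*)\le-2^{10}\,16^{-N}N^{-3}\le-4^{-n}.$$

It remains to check boundedness. If $x_1\ge19$, then $t\ge0.9$, and every iterate $\psi^i(t)$ is at least $0.9$. Thus $\mathbf b$ is within $1/(12\ell^2)$ of $(1,\dots,1)$. Since $\kappa<\ell$, we get $\phi\ge3/4$, and so $f\ge0$ by Theorem 1. If $x_1<19$, the negative terms alone show that $f\ge-11$. □

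## 4. Transforming Arithmetic Circuits to Polynomials

We now use the exactness of Theorem 1. Two lemmas are needed. The first is a standard fact, which we prove for completeness. The symbol $\cong$ denotes homeomorphism.

**LEMMA 3.** *Let $W\subseteq\mathbb R^k\times\mathbb R^m$ be open, and let $U$ be its projection to $\mathbb R^k$. If all fibres of this projection are convex, then $W\cong U\times\mathbb R^m$.*

*Proof.* Locally constant sections exist because $W$ is open. By convexity, a partition of unity combines them into a continuous map $s$ with $(y,s(y))\in W$ for all $y\in U$. Let $d$ be the minimum of $1$ and the distance to the complement of $W$. Consider the continuous map

$$(y,s(y)+v)\mapsto\Big(y,\ v\int_0^1\frac{d\tau}{d(y,s(y)+\tau v)}\Big).$$

Suppose that a ray from $s(y)$ meets the fibre in the parameter interval $[0,\rho_0)$, where $\rho_0\le\infty$. The point at distance $\rho$ is sent to distance $\int_0^\rho 1/d$ in the same direction. This integral increases strictly from $0$ to $\infty$, because $d\le\min(1,\rho_0-\rho)$ at distance $\rho$. So the map is a bijection onto $U\times\mathbb R^m$. It is a homeomorphism by invariance of domain. □

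Call a polynomial *plain* if it has degree at most two in each variable, its positive coefficients all equal $1$, and its negative coefficients are integers of absolute value at most $2^{20}$.

**LEMMA 4.** *From the signomial (7) one can construct in polynomial time a plain polynomial $\tilde f$ with $O(N)$ variables and terms and exactly $k+1$ negative coefficients, such that $\operatorname{Neg}(\tilde f)\cong\operatorname{Neg}(f)\times\mathbb R^m$, where $m$ is the number of added variables.*

*Proof.* Start with $2^{18}f$, whose coefficients are multiples of four. Replace each negative term $-c_jx_j$ by $c_j\xi_j^2/x_j-2c_j\xi_j$, with a new variable $\xi_j>0$. This expression is convex in $\xi_j$, and its minimum is the old term. By Lemma 3 the negative set is multiplied by $\mathbb R^{k+1}$.

Next substitute $(\mathbf x,\mathbf z)=\zeta^{1/4}$, coordinate by coordinate. Every positive term now has the form $4c\mu\,\zeta^{a/4}$. Here $c$ is a bounded positive integer, $\mu$ is $1$ or some $\xi_j^2$, and $a$ is an integer vector with entries between $-4$ and $4$. Write $a=a_1+a_2+a_3+a_4$ with vectors $a_i$ whose entries lie in $\{-1,0,1\}$, and extend the sequence $a_i$ with period four. Replace the term by

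$$\mu\sum_{i=1}^{4c}\zeta^{a_i}\eta_i,$$

where $\eta_1,\dots,\eta_{4c-1}$ are new variables and $\eta_{4c}$ stands for the reciprocal of their product. This expression is convex in $\log\eta$. By the arithmetic-geometric mean inequality its minimum is attained and equals the old term. So Lemma 3 applies again.

The positive terms are now distinct monomials with coefficient one. Multiplying by the product of all the variables $\zeta$ and $\eta$ gives $\tilde f$. □

An *arithmetic circuit* of size $s$ is a sequence of $s$ polynomials that begins with $\frac12,y_1,\dots,y_k$, in which each later member is the sum, difference or product of two earlier ones. It computes its last member, whose degree may be exponential in $s$.

**THEOREM 3.** *Let $k\ge0$. Given an arithmetic circuit of size $s$ for $g\in\mathbb Q[y_1,\dots,y_k]$, one can construct in polynomial time a plain polynomial $\tilde f$ with $n=O(s)$ variables, $O(s)$ terms and exactly $k+1$ negative coefficients, such that*

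$$\operatorname{Neg}(\tilde f)\cong\{\mathbf y\in\mathbb R^k:g(\mathbf y)<0\}\times\mathbb R^{n-k}.$$

*Proof.* With $\mathbf t$ as in (3), put

$$y_j=\frac{t_j}{1-t_j^2}=\frac14\Big(\frac{x_j}{x_{j-1}}-\frac{x_{j-1}}{x_j}\Big).\tag{12}$$

The map $\mathbf x\mapsto(\mathbf y,\log x_0)$ is a homeomorphism from the orthant onto $\mathbb R^{k+1}$.

We represent each member of the arithmetic circuit as a quotient $\alpha/\delta$ of two nodes of a bias circuit, with $\delta>0$ on $(-1,1)^k$. The rules are as follows.

| Member | Numerator | Denominator |
|---|---|---|
| $1/2$ | $1/4$ | $1/2$ |
| $y_j$ | $t_j/2$ | $(1-t_j^2)/2$ |
| $(\alpha/\delta)(\alpha'/\delta')$ | $\alpha\alpha'$ | $\delta\delta'$ |
| $\alpha/\delta\pm\alpha'/\delta'$ | $(\alpha\delta'\pm\alpha'\delta)/2$ | $\delta\delta'/2$ |

Each row takes a bounded number of gates. With the last numerator as output, we obtain a bias circuit of size $O(s)$ whose output has the sign of $g(\mathbf y)$.

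Form the signomial (7). By Theorem 1, the projection of $\operatorname{Neg}(f)$ to the variables $\mathbf x$ is $\{\mathbf x:g(\mathbf y(\mathbf x))<0\}\cong\{g<0\}\times\mathbb R$. By Lemma 1 its fibres are convex in $\log\mathbf z$. Lemmas 3 and 4 complete the proof. □

In the next statement, PosSLP is the problem of deciding whether an integer computed from $1$ by additions, subtractions and multiplications is positive. It is at least as hard as comparing sums of square roots [1].

**COROLLARY 1.** *The following statements hold for plain polynomials $f$ on the positive orthant.*

*(a) With two negative coefficients, deciding whether $f\ge0$ is coNP-hard.*

*(b) With two negative coefficients and $O(\ell)$ terms, $\operatorname{Neg}(f)$ can have $2^\ell$ components.*

*(c) With two negative coefficients, counting the components of $\operatorname{Neg}(f)$ is #P-hard.*

*(d) With one negative coefficient, deciding exactly whether $f\ge0$ is PosSLP-hard.*

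*Proof.* For (a), apply Theorem 1 and Lemma 4 to the circuit of Section 3. For (d), apply Theorem 3 with $k=0$ to the given integer minus one.

For (b), put $C_0=y$ and $C_{i+1}=2C_i^2-1$, so that $C_i(\cos\alpha)=\cos2^i\alpha$. The polynomial $C_{\ell+1}$ has $2^{\ell+1}$ simple real roots and is negative on $2^\ell$ intervals. Apply Theorem 3.

For (c) we reduce from counting the $\kappa$-cliques of $G$. The set $\{|C_\ell|\le\frac12\}$ consists of $2^\ell$ disjoint intervals in $(-1,1)$, one for each sign pattern of $C_0,\dots,C_{\ell-1}$. On these intervals $|C_i|\ge2^{-\ell-1}$ for $i<\ell$. Otherwise the identity $1-C_{j+1}^2=4C_j^2(1-C_j^2)$ would give $1-C_\ell^2<\frac14$.

Put $b_i=\frac12(1+\sigma^r(C_{i-1}))$ and $\chi=2\phi(\mathbf b)$, with $\phi$ as in (11). We have $\sigma(\beta)\ge1.4\beta$ on $[0,0.1]$. Together with (9), this shows that some $r=O(\ell)$ gives $0\le\chi\le\frac12$ on the intervals that encode $\kappa$-cliques and $\chi\ge\frac32$ on the others. For an even number $D\ge2$ let

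$$g=4C_\ell^2-1+\chi^D.$$

Then $g>0$ outside the clique intervals.

Within a clique interval $C_\ell$ is monotone, and $g<0$ on the middle part where $|C_\ell|\le\frac14$. On the two outer parts $|(4C_\ell^2)'|\ge2$, since $|C_\ell'(\cos\alpha)|=2^\ell|\sin2^\ell\alpha|/|\sin\alpha|\ge1$. The chain rule gives $|\chi'|\le2^{O(\ell)}$, and hence $|(\chi^D)'|\le D\,2^{1-D}\,2^{O(\ell)}<1$ for a suitable $D=O(\ell)$. So $g$ is monotone on the outer parts.

Thus $\{g<0\}$ has exactly one component for each $\kappa$-clique. The circuit for $g$ has polynomial size, and Theorem 3 applies. □

The degree bound in (a) is the least possible. A polynomial of degree at most one in each variable is somewhere negative as soon as it has a negative coefficient, because each of its exponents is a vertex of its Newton polytope. Part (d) concerns exact decisions only, so it is consistent with the approximation algorithms for geometric programs. For systems of monotone polynomial equations, PosSLP-hardness was proved in [8].

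## 5. Descartes' Rule of Signs

We next determine what the number of negative coefficients implies about the topology of $\operatorname{Neg}(f)$. If the number of terms is of no concern, a much smaller construction is available.

Let $k,e\ge1$, and let $h\in\mathbb R[y_1,\dots,y_k]$ have degree at most $e$. With $\mathbf y(\mathbf x)$ as in (12),

$$H(\mathbf x)=(x_0\cdots x_k)^e\,h(\mathbf y(\mathbf x))$$

is a form of degree $d=(k+1)e$. Put $L=x_0+\dots+x_k$ and

$$f_{\tau,h}=\tau\,(L^d-dL+d-1)+H.\tag{13}$$

**LEMMA 5.** *For large $\tau$, the negative terms of $f_{\tau,h}$ are exactly its $k+1$ linear terms, and $\operatorname{Neg}(f_{\tau,h})\cong\{h<0\}\times\mathbb R$.*

*Proof.* Every monomial of degree $d$ occurs in $L^d$, so $\tau L^d+H$ has positive coefficients for large $\tau$. Use $(\mathbf y,L)$ as coordinates on the orthant. The expression in parentheses in (13) is nonnegative and vanishes at $L=1$. Hence the fibre over $\mathbf y$ contains a negative point exactly when $h(\mathbf y)<0$. On each fibre, $f_{\tau,h}$ is convex in $L$. Now apply Lemma 3. □

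The next lemma is a standard approximation argument.

**LEMMA 6.** *Every open semialgebraic set $U\subseteq\mathbb R^k$ is homeomorphic to $\{h<0\}$ for some polynomial $h$.*

*Proof.* We may assume that $U$ is nonempty. By the finiteness theorem [3, Theorem 2.7.2], $U=\bigcup_i\bigcap_j\{h_{ij}>0\}$ for finitely many polynomials $h_{ij}$. For large $M$, the function

$$\rho=(1+|\mathbf y|^2)^{-M}\sum_i\prod_j\max(h_{ij},0)^3$$

is of class $C^2$, is positive exactly on $U$, and tends to zero at infinity. Being semialgebraic, it has finitely many critical values. Choose $c>0$ so that none lies in $(0,2c]$. The flow of $\nabla\rho/|\nabla\rho|^2$ identifies $\{0<\rho\le2c\}$ with $\{\rho=2c\}\times(0,2c]$.

Suppose $\{\rho\ge c/2\}$ lies in the open ball of radius $a$ about the origin. Approximate $c-\rho$ closely in the $C^1$ norm by a polynomial on the ball of radius $3a$, and add a high even power of $|\mathbf y|/(2a)$. The resulting polynomial $h$ is positive where $\rho\le c/2$, negative where $\rho\ge2c$, and strictly decreasing along the flow lines in between.

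So $\{h<0\}$ meets each flow line in an interval $(c',2c]$, where $c'$ depends continuously on the line. Stretching these intervals to $(0,2c]$ gives a homeomorphism onto $U$. □

**THEOREM 4.** *Let $n>k\ge1$. A space is homeomorphic to $\operatorname{Neg}(f)$ for a real polynomial $f$ in $n$ variables with at most $k+1$ negative coefficients if and only if it is homeomorphic to $U\times\mathbb R^{n-k}$ for an open semialgebraic set $U\subseteq\mathbb R^k$.*

*Proof.* Lemmas 5 and 6 realize $U\times\mathbb R$ in $k+1$ variables. Adding variables on which the polynomial does not depend realizes $U\times\mathbb R^{n-k}$.

Conversely, let $f$ be given. If it has no negative term, take $U=\emptyset$. Otherwise divide $f$ by the monomial of one negative term. The exponents of all negative terms then lie in the span of $k$ independent integer vectors $a_1,\dots,a_k$. Extend these to a basis $a_1,\dots,a_n$, and use the numbers $\log\mathbf x^{a_i}$ as coordinates.

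When the first $k$ coordinates are fixed, the negative terms are constant and the positive terms are convex. By Lemma 3, $\operatorname{Neg}(f)\cong U\times\mathbb R^{n-k}$, where $U$ is the image of $\operatorname{Neg}(f)$ under $\mathbf x\mapsto(\mathbf x^{a_1},\dots,\mathbf x^{a_k})$. This image is open, and it is semialgebraic by the Tarski–Seidenberg theorem. □

Thus the number of negative coefficients bounds a dimension: with $k+1$ of them, the homology of $\operatorname{Neg}(f)$ vanishes in degrees $k$ and above. With two negative coefficients every component is homeomorphic to $\mathbb R^n$, and any finite number of components occurs already for $n=2$.

## 6. Convex Formulations

For disjoint finite sets $A,B\subset\mathbb N^n$, let $C(A,B)$ be the convex cone of polynomials that have exponents in $A\cup B$, have nonnegative coefficients on $A$, and are nonnegative on the orthant.

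Say that a set has an *$r$-formulation* if it is an affine image of $(K_1\times\dots\times K_m)\cap V$, where $m$ is finite, $V$ is an affine subspace, and each $K_j$ is a convex set of dimension at most $r$. Linear, second-order cone, power cone and relative entropy descriptions all give 3-formulations. If $|B|=1$, then $C(A,B)$ has a relative entropy description [6].

We use a theorem of Scheiderer [22]: the cone of polynomials of degree at most six that are nonnegative on $\mathbb R^2$ is not a projection of the solution set of a linear matrix inequality. The Ramsey argument below is due to Averkov [2] and Saunderson [21], building on Fawzi [9].

**THEOREM 5.** *(a) For every $r$ there are $A,B\subset\mathbb N^2$ with $|B|=2$ such that $C(A,B)$ has no $r$-formulation.*

*(b) There are $A,B\subset\mathbb N^3$ with $|B|=3$ such that $C(A,B)$ is not a projection of the solution set of a linear matrix inequality.*

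*Proof.* In the notation of (13), let $B$ consist of the $k+1$ unit vectors. Let $A$ consist of zero and all exponents of degree $d$. Let $\mathcal P_{k,e}$ be the cone of polynomials of degree at most $e$ that are nonnegative on $\mathbb R^k$. Then

$$\mathcal P_{k,e}=\{h:f_{\tau,h}\in C(A,B)\text{ for some }\tau\}.$$

One inclusion follows from Lemma 5, and the other follows by setting $L=1$. The map $(\tau,h)\mapsto f_{\tau,h}$ is linear and injective. So $\mathcal P_{k,e}$ is a linear image of a linear section of $C(A,B)$, and it inherits both kinds of description. Taking $k=2$ and $e=6$ proves (b).

For (a), take $k=1$ and $e=2r+2$. Suppose that $\mathcal P_{1,e}=\Lambda(K\cap V)$ is an $r$-formulation, with $K=\prod_jK_j$. For each set $S$ of $r+1$ positive integers, choose $v_S\in K\cap V$ with

$$\Lambda v_S=\prod_{i\in S}(y-i)^2.$$

For $|T|\le r+1$, let $F_T$ be the smallest face of $K$ that contains all $v_S$ with $S\supseteq T$. It is a product of faces $F_{T,j}$ of the sets $K_j$, and it shrinks as $T$ grows.

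If $v\in F_{\{i\}}\cap V$, then $\Lambda v$ vanishes at $i$. To see this, take $v'$ in the relative interior of the convex hull of $\{v_S:i\in S\}$. This point is in the relative interior of $F_{\{i\}}$, and $(\Lambda v')(i)=0$. For small $\epsilon>0$, the point $v'+\epsilon(v'-v)$ lies in $K\cap V$. Hence both $(\Lambda v)(i)$ and $-\epsilon(\Lambda v)(i)$ are nonnegative.

By Ramsey's theorem there is an infinite set $I$ such that, for $T\subset I$, the dimension of $F_{T,j}$ depends only on $|T|$ and $j$. Fix $S\subset I$ of size $r+1$, and fix $i\in I\setminus S$. For each $j$, the dimensions for $|T|=0,\dots,r+1$ form a nonincreasing sequence in $\{0,\dots,r\}$, so two consecutive ones agree. Nested faces of equal dimension coincide. Hence for some proper subset $T$ of $S$,

$$F_{S,j}\subseteq F_{T,j}=F_{T\cup\{i\},j}\subseteq F_{\{i\},j}.$$

Thus $v_S\in F_{\{i\}}$, although $\Lambda v_S$ does not vanish at $i$. This is a contradiction. □

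## 7. Conclusion

Signomial minimization becomes NP-hard at the first negative term, and nonnegativity becomes coNP-hard at the second. The reason is that $k+1$ negative coefficients leave $k$ nonconvex directions, and in those directions the positive terms can carry out any arithmetic computation. The gap in Theorem 2 is exponentially small. Unless P = NP it excludes a running time polynomial in the input size and $\log(1/\epsilon)$, but it says nothing about a running time polynomial in $1/\epsilon$.

Three questions remain open. The first is the exact complexity of SP1NT, for which we have not shown membership in NP. The second is whether $C(A,B)$ always has a semidefinite description when $|B|=2$; by Theorem 5(a), the blocks of such a description cannot have bounded size. The third is the classification of negative sets when $2\le n\le k$. Theorem 4 does not cover this range, and Descartes' rule along lines in logarithmic coordinates imposes further restrictions there.
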